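# WHEN DOES MINIMUM MUTUAL INFORMATION ICA MAXIMIZE THE SINR? A LOW-NOISE THEORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent component analysis (ICA) is applied to noisy mixtures in the belief that weak noise does little harm, and even moves the solution toward the filter with maximal signal-to-interference-and-noise ratio (SINR). We test this belief on the exact global minimizers of output mutual information as white Gaussian noise vanishes. The complex mixing matrix has full column rank. The sources are second-order circular with finite fourth moments, and at most one is Gaussian.

If the sources satisfy Cramér's condition, as all sources with densities do, ICA separates them on every channel, and we compute the limit of its SINR deficit. For non-Gaussian sources, this limit is zero on every channel exactly when the desired source has infinite Fisher information.

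For finite-alphabet sources the belief is false. With two QPSK sources, ICA is asymptotically optimal when the mixing columns are more than 45° apart. Below 30°, it leaves one source with an SINR that stays bounded however weak the noise is. In an $M\times N$ i.i.d. Rayleigh channel with a common finite-alphabet source law, ICA needs $M-N$ to be at least of order $\log N$, and this order suffices. Adding suitably colored noise to the data restores separation on every channel.

***Index Terms***— Independent Component Analysis, Noisy Linear Models, Mutual Information, Fisher Information, Finite Alphabets

## 1. INTRODUCTION

Independent component analysis (ICA) seeks the linear transformation whose outputs have the least mutual information [1]. The criterion comes from a noise-free model, and its use on noisy data rests on the expectation that weak noise perturbs the solution only slightly. The authors of [2] argued for more: noise-free ICA essentially produces the SINR-maximizing generalized eigenfilter (M-GEF), that is, the linear minimum mean square error filter. They proved that the M-GEF is a stationary point of the cubic EASI algorithm [3] exactly when the mixing columns are orthogonal. They traced the obstruction to the whitening constraint and observed nearly optimal performance for QPSK sources in random channels.

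Other analyses also treat particular algorithms. Constant modulus receivers are compared with the optimal filter in [4, 5], and the small-noise bias of algorithms with a fixed smooth nonlinearity is studied in [6, 7]. The method of [8] reaches the optimal filter by first identifying the mixing matrix. For mutual information itself, [9] reports numerically that noise shifts the minimum, and [10] finds spurious *local* minima of the entropy contrast for multimodal sources. To our knowledge, the *global* minimizers in weak noise have not been determined.

In this paper, we study them for two classes of sources. Under Cramér's condition, with no assumption of smoothness or finite entropy, ICA lies at an explicit point between channel inversion and the M-GEF. It reaches the M-GEF for sources of infinite Fisher information, without any orthogonality of the channel (Theorem 1). For finite alphabets, arbitrarily weak noise adds a term of order one to the criterion. As a result, ICA fails to separate on an open set of channels (Theorem 2). In the $4\times4$ QPSK Rayleigh setting simulated in [2], this happens with probability at least $1/4$. In large square Rayleigh channels, almost all sources are lost (Theorem 3). All results concern the exact criterion, not its sample estimates or the convergence of an algorithm.

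## 2. NOISY MODEL AND THE SINR BOUND

The observation is
$$\mathbf x=\mathbf A\mathbf s+\sigma\boldsymbol\eta ,\tag{1}$$
where $\mathbf A=[\mathbf h_1\dots\mathbf h_N]\in\mathbb C^{M\times N}$ has rank $N\ge2$, and $\boldsymbol\eta$ is circular Gaussian with covariance $\mathbf I$, independent of $\mathbf s$. Throughout, the sources are independent, at most one is Gaussian, and
$$Es_n=Es_n^2=0,\qquad E|s_n|^2=1,\qquad E|s_n|^4<\infty .$$
The channel and the source laws stay fixed as $\sigma\to0$. The letters $K$ and $c$ denote positive constants that may change from line to line. The letter $\xi$ denotes a standard circular Gaussian variable independent of everything else.

As usual, the data are first projected onto the range of $\mathbf A$, which is no restriction when $M=N$. This range is the leading eigenspace of $\mathbf C_x=\mathbf A\mathbf A^H+\sigma^2\mathbf I$, and it contains the M-GEF vectors $\mathbf C_x^{-1}\mathbf h_n$ [2]. The outputs are then $\mathbf y=\mathbf Z\mathbf A^+\mathbf x$, where $\mathbf A^+$ is the pseudoinverse and $\mathbf Z$ is an invertible $N\times N$ matrix with rows $\mathbf z_n$. Put
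$$\mathbf Q=(\mathbf A^H\mathbf A)^{-1},\qquad \|\mathbf z\|_Q^2=\mathbf z\mathbf Q\mathbf z^H .$$
Jointly with $\mathbf s$, the output $y_n$ is distributed as $\mathbf z_n\mathbf s+\sigma\|\mathbf z_n\|_Q\,\xi$. A row is *pure* if it is a multiple of a coordinate row $\mathbf e_k$. The matrix $\mathbf Z$ is *separating* if all its rows are pure.

**Definition 1** The SINR of a row $\mathbf z$ with respect to $s_n$, and its maximum, are
$$\rho_n(\mathbf z)=\frac{|z_n|^2}{\sum_{k\ne n}|z_k|^2+\sigma^2\|\mathbf z\|_Q^2},\qquad \lambda_n=\max_{\mathbf z\neq0}\rho_n(\mathbf z).$$
The difference $\lambda_n-\rho_n(\mathbf z)$ is the *SINR deficit*.

**Lemma 1** *Let $\mathbf z=\mathbf e_n+\sigma^2\mathbf w$, with $\mathbf w$ bounded and $w_n=0$. Then*
$$\frac1{\rho_n(\mathbf z)}=\frac1{\lambda_n}+\sigma^4\sum_{k\ne n}|w_k+Q_{nk}|^2+O(\sigma^6),\tag{2}$$
*and the deficit is $Q_{nn}^{-2}\sum_{k\ne n}|w_k+Q_{nk}|^2+O(\sigma^2)$.*

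*Proof.* Direct expansion gives
$$1/\rho_n(\mathbf z)=\sigma^2Q_{nn}+\sigma^4\sum_{k\ne n}\big(|w_k+Q_{nk}|^2-|Q_{nk}|^2\big)+O(\sigma^6).$$
The M-GEF has $\mathbf Z=\mathbf A^H\mathbf C_x^{-1}\mathbf A=(\mathbf I+\sigma^2\mathbf Q)^{-1}$. After scaling, its $n$-th row has $w_k=-Q_{nk}+O(\sigma^2)$. Both claims follow. ∎

**Remark 1** Channel inversion has the limiting deficit
$$\Gamma_n=\sum_{k\ne n}|Q_{nk}|^2/Q_{nn}^2$$
(see also [11]). The deficit therefore distinguishes inversion from the M-GEF, although the ratio of their SINRs tends to one.

## 3. MUTUAL INFORMATION AS THE ICA CRITERION

Write $h$ for differential entropy, $H$ for discrete entropy and $I(\cdot\,;\cdot)$ for mutual information, all in nats. The mutual information among the outputs is
$$\mathcal I_\sigma(\mathbf Z)=\sum_n h(y_n)-\log|\det\mathbf Z|^2-h(\mathbf A^+\mathbf x).\tag{3}$$
The outputs are Gaussian given $\mathbf s$. Subtracting their conditional entropies gives
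$$\mathcal I_\sigma(\mathbf Z)=\sum_n I(\mathbf s;y_n)-I(\mathbf s;\mathbf x)+\delta(\mathbf Z),\qquad 
\delta(\mathbf Z)=\log\frac{\prod_n\|\mathbf z_n\|_Q^2}{\det(\mathbf Z\mathbf Q\mathbf Z^H)}\ge0 .\tag{4}$$
The term $\delta$ is the mutual information among the output noises. It does not depend on $\sigma$.

**Definition 2** An *ICA solution* is a global minimizer of $\mathcal I_\sigma$. Its rows may be permuted and scaled freely.

Mutual information is lower semicontinuous under convergence in law [12]. For rows of unit norm, $\delta(\mathbf Z)\to\infty$ as $\det\mathbf Z\to0$. Hence ICA solutions exist for every $\sigma>0$.

Identify $\mathbb C$ with $\mathbb R^2$, put $\omega\cdot y=\operatorname{Re}(\bar\omega y)$, and let $\varphi_u(\omega)=Ee^{i\omega\cdot u}$. If $X=s+\tau\xi$ has density $f$, its Fisher information is
$$J(X)=\int|\nabla\sqrt f|^2=\tfrac14E|\nabla\log f(X)|^2 .$$
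We use the following standard facts [13]. Adding an independent variable does not increase $J$, and $1/E|X|^2\le J(X)\le\tau^{-2}$. For $s$ of finite variance, de Bruijn's identity reads
$$\tfrac{d}{dt}\,h(s+\sqrt t\,\xi)=J(s+\sqrt t\,\xi).\tag{5}$$
In particular, this entropy is increasing and concave in $t$.

**Definition 3** (i) The Fisher information of the $n$-th source is $J_n=\lim_{\tau\downarrow0}J(s_n+\tau\xi)\in[1,\infty]$, and $\alpha_n=1/J_n$. (ii) A variable $u$ satisfies *Cramér's condition* if $\limsup_{|\omega|\to\infty}|\varphi_u(\omega)|<1$.

The value $J_n$ is finite only if $s_n$ has a density whose square root has a square-integrable weak gradient. It equals one only for a Gaussian source, so $J_nJ_k>1$ for $n\ne k$. Cramér's condition holds for every law with a nonzero absolutely continuous part, and for the uniform law on a circle. It fails for finite alphabets.

For fixed $X$, the approximation $I(u;X+u)\approx J(X)E|u|^2$ for weak $u$ is classical [14]. We need estimates that remain valid as $X$ becomes singular.

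**Lemma 2** *Let $s$ be arbitrary, let $X=s+\tau\xi$ have density $f$, and put $d=\tau^2J(X)\le1$. Let $u$ be independent of $X$. The following hold with an absolute constant $K$.*

*(i) Let $\nu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. Then*
$$\int|\omega|^2d\nu=J(X),\qquad\int|\omega|^4d\nu\le K\tau^{-4}\sqrt d,\tag{6}$$
$$I(u;X+u)\ge-\log\int|\varphi_u|^2d\nu\ge\int(1-|\varphi_u|^2)\,d\nu .\tag{7}$$

*(ii) If $Eu=Eu^2=0$ and $b=|u|/\tau$ satisfies $Eb^2\le1/2$, then*
$$\big|I(u;X+u)-J(X)E|u|^2\big|\le K\big(d^{3/4}Eb^3+d^{1/2}(Eb^2)^2+E\min(b^2,b^6)\big).\tag{8}$$

*Proof.* For a unit direction $v$, put
$$\psi_k=(-\tau)^k\,\partial_v^kf(X)/f(X)=E[\mathsf H_k(v\cdot\xi)\mid X],$$
where the Hermite polynomials are defined by $e^{2bt-b^2}=\sum_k \mathsf H_k(t)b^k/k!$. By Jensen's inequality, each moment of $\psi_k$ is bounded independently of $s$ and $\tau$. Also $E\psi_1^2\le4d$. Integration by parts gives $E\psi_2^2=E\psi_1^2\psi_2-E\psi_1\psi_3$. The Cauchy–Schwarz inequality now yields
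$$E\psi_2^2+E\psi_1^4\le K\sqrt d,\qquad E|\psi_1|^3\le Kd^{3/4}.\tag{9}$$

(i) Let $q=\sqrt f$. Since $\tau^2\partial_v^2q=(\psi_2/2-\psi_1^2/4)q$, Plancherel's identity and (9) give (6). Let $p$ be the density of $X+u$, and let subscripts denote translation. Jensen's inequality and Cauchy–Schwarz give
$$I(u;X+u)=E\,\mathrm{KL}(f_u\|p)\ge-2E\log\langle q_u,\sqrt p\rangle\ge-\log\|Eq_u\|_2^2 .$$
By Plancherel's identity, this is (7).

(ii) For a fixed shift $a=b\tau v$ with $0\le b\le1$, the likelihood ratio is
$$L_a=f_a(X)/f(X)=E[e^{2b\,v\cdot\xi-b^2}\mid X]=1+b\psi_1+R_a .\tag{10}$$
Here $R_a=b^2\psi_2/2+O(b^3)$ in $L^3$. Thus $\|R_a\|_2\le K(b^2d^{1/4}+b^3)$ and $\|R_a\|_3\le Kb^2$.

For $t\ge-1$ we have $|(1+t)\log(1+t)-t-t^2/2|\le K|t|^3$. Apply this to $t=L_a-1$, and use (9) and $b^4\sqrt d\le b^3d^{3/4}+b^6$. The result is
$$\mathrm{KL}(f_a\|f)=\tfrac12E\big(a\cdot\nabla\log f(X)\big)^2+O(b^3d^{3/4}+b^6).$$
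For $b>1$, the divergence is at most $b^2$ by data processing, and the quadratic term is at most $2b^2$. Since $Eu^2=0$, the quadratic term averages over $a=u$ to $J(X)E|u|^2$.

As $I(u;X+u)=E\,\mathrm{KL}(f_u\|f)-\mathrm{KL}(p\|f)$, it remains to bound the last divergence. Let $E'$ average over $u$ conditionally on $b\le1$, an event of probability at least $1/2$. Convexity and the $\chi^2$ bound on divergence give
$$\mathrm{KL}(p\|f)\le\|E'L_u-1\|_2^2+E[b^2;b>1].$$
Since $Eu=0$, we have $|E'u|/\tau\le2E[b;b>1]$. So (10) gives
$$\|E'L_u-1\|_2\le K\big(E[b;b>1]+d^{1/4}Eb^2+E[b^3;b\le1]\big).$$
Its square is bounded by the right side of (8). ∎

The next lemma bounds from below the entropy cost of residual interference.

**Lemma 3** *Let $u=\sum_{k\ne n}a_ks_k$ and $\varepsilon^2=\sum_{k\ne n}|a_k|^2>0$. Put $X=s_n+\tau\xi$, $d=\tau^2J(X)$ and $I=I(u;X+u)$. Let $\varepsilon,\tau\to0$.*

*(i) We have $\liminf I/\varepsilon^2\ge J_n$.*

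*(ii) Suppose that all sources satisfy Cramér's condition, or that $s_n$ has a finite alphabet. If $\varepsilon/\tau^2\to\infty$, then $d\varepsilon=o(I)$.*

*Proof.* (i) Raising $\tau$ to a fixed $\tau_0$ can only decrease $I$. Then (8) gives $I\ge J(s_n+\tau_0\xi)\varepsilon^2-O(\varepsilon^3)$. Take the lower limit and let $\tau_0\downarrow0$.

(ii) Under Cramér's condition, $|\varphi_{s_k}(\omega)|<1$ for $\omega\ne0$, since modulus one would persist at all integer multiples of $\omega$. Together with the expansion at zero, this gives $1-|\varphi_{s_k}(\omega)|^2\ge c\min(1,|\omega|^2)$. Some $|a_k|$ is at least $\varepsilon/\sqrt N$, so
$$1-|\varphi_u(\omega)|^2\ge c\min(1,\varepsilon^2|\omega|^2).\tag{11}$$
By Cauchy–Schwarz, (6) and (7),
$$J(X)^2\le\int\min(1,\varepsilon^2|\omega|^2)\,d\nu\int\Big(|\omega|^4+\frac{|\omega|^2}{\varepsilon^2}\Big)d\nu\le KI\Big(\frac{\sqrt d}{\tau^4}+\frac{J(X)}{\varepsilon^2}\Big).$$
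Hence $d\varepsilon/I\le K(\varepsilon/\sqrt d+\tau^2/\varepsilon)$. By (i), also $d\varepsilon/I\le2d/\varepsilon$ eventually. Use the first bound when $d\ge\varepsilon^{4/3}$ and the second otherwise.

If $s_n$ has a finite alphabet, rounding $X$ recovers it with error probability at most $Ke^{-c/\tau^2}$. Therefore
$$d=E\big|E[\xi\mid X]\big|^2=1-\tau^{-2}E\big|s_n-E[s_n\mid X]\big|^2\to1.\tag{12}$$
Inequality (11) still holds for $\varepsilon|\omega|\le c$. So (6) and (7) give
$$I\ge c(\varepsilon/\tau)^2\big(d-K(\varepsilon/\tau)^2\big).$$
Thus $I\ge c(\varepsilon/\tau)^2$ when $\varepsilon\le c_1\tau$, for a small constant $c_1$. When $\varepsilon>c_1\tau$, raising $\tau$ to $\varepsilon/c_1$ shows that $I\ge c$. In both cases, $d\varepsilon/I\le K\max(\varepsilon,\tau^2/\varepsilon)\to0$. ∎

The last lemma will exclude solutions far from separation. It combines the entropy argument for random walks in [15] with a spectral argument of the kind used for singular measures in [16]. Its final step is the known fact that absolutely continuous laws have full MMSE dimension [17].

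**Lemma 4** *Let $s$ and $u$ be independent, and let $u$ satisfy Cramér's condition. If $I(u;s+u)<\infty$, then $\tau^2J(s+\tau\xi)\to0$ as $\tau\to0$.*

*Proof.* We first show that $s$ has a density. Suppose its law has a singular part. Revealing whether $s$ lies in a null set carrying that part adds at most $\log2$ to the information. By conditioning, we may therefore assume that $s$ is purely singular.

Let $u_1,u_2,\dots$ be independent copies of $u$, let $U_m=u_1+\dots+u_m$, and let $Y_m=s+U_m$. The chain rule and symmetry give
$$I(U_m;Y_m)=\sum_{j\le m}I(u_1;Y_j).$$
The terms $I(u_1;Y_j)=I(u_1;Y_j,Y_{j+1},\dots)$ are finite. By reverse martingale convergence, they decrease to the information between $u_1$ and the tail field of $(Y_j)$. Tail events are invariant under finite permutations of the $u_j$. By the Hewitt–Savage law, applied conditionally on $s$, they are determined by $s$ and hence independent of $u_1$. Thus $I(U_m;Y_m)=o(m)$.

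On the other hand, the densities $f$ of $s+\tau\xi$ are tight and tend to zero almost everywhere as $\tau\to0$. So $\sqrt f\to0$ in $L^1$ on each disc, and its $L^2$ norm outside a large disc is uniformly small. It follows that the $\nu$-measure of every disc tends to zero. Choose $\kappa\in(0,1)$ with $|\varphi_u|\le\kappa$ outside some disc. Data processing and (7), as $\tau\to0$, give $I(U_m;Y_m)\ge2m\log(1/\kappa)$. This is a contradiction.

Hence $s$ has a density. Continuity of translation in $L^1$ gives $\|L_{b\tau v}-1\|_1\to0$ for fixed $b$. By (10), $\limsup\|\psi_1\|_1\le Kb$ for every $b\in(0,1]$, so $\|\psi_1\|_1\to0$. Since $\psi_1$ is bounded in $L^3$, it also tends to zero in $L^2$. Summing over two orthogonal directions $v$ finishes the proof. ∎

## 4. ICA SOLUTIONS IN WEAK NOISE

For a matrix $\mathbf Z$ with unit diagonal, we write
$$u_n=\sum_{k\ne n}Z_{nk}s_k,\quad \varepsilon_n=\|\mathbf z_n-\mathbf e_n\|,\quad\tau_n=\sigma\|\mathbf z_n\|_Q,\quad I_n=I(u_n;y_n).$$
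The entropy of $y_n$ exceeds its value at the row $\mathbf e_n$ by
$$\Delta_n=I_n+h(s_n+\tau_n\xi)-h\big(s_n+\sigma\sqrt{Q_{nn}}\,\xi\big).\tag{13}$$

### 4.1. Solutions Near Separation

**Proposition 1** *Suppose that all sources satisfy Cramér's condition, or that all have finite alphabets. Let $\sigma\to0$, and let $\mathbf Z\to\mathbf I$ be ICA solutions with unit diagonal. Then, for $k\ne n$,*
$$Z_{nk}=-\sigma^2(1-\beta_{nk})Q_{nk}+o(\sigma^2),\qquad\beta_{nk}=\frac{\alpha_n(1-\alpha_k)}{1-\alpha_n\alpha_k},\tag{14}$$
*and*
$$\lambda_n-\rho_n(\mathbf z_n)\longrightarrow\sum_{k\ne n}\beta_{nk}^2\,\frac{|Q_{nk}|^2}{Q_{nn}^2}.\tag{15}$$

*Proof.* Let $\varepsilon$ be the Frobenius norm of $\mathbf Z-\mathbf I$. Since this matrix has zero diagonal,
$$-\log|\det\mathbf Z|^2=\operatorname{Re}\sum_{n\ne k}Z_{nk}Z_{kn}+O(\varepsilon^3).\tag{16}$$
Put $d_n=\tau_n^2J(s_n+\tau_n\xi)$. We have $\tau_n^2=\sigma^2Q_{nn}+O(\sigma^2\varepsilon_n)$. Concavity in (5) therefore gives
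$$\Delta_n\ge I_n-Kd_n\varepsilon_n .\tag{17}$$

*Step 1: $\varepsilon=O(\sigma^2)$.* Otherwise, along a subsequence, $\varepsilon/\sigma^2\to\infty$ and $(\mathbf Z-\mathbf I)/\varepsilon\to\mathbf W\ne0$.

Suppose $J_n=\infty$ and row $n$ of $\mathbf W$ is nonzero, so that $\varepsilon_n\ge c\varepsilon$. Replacing $\mathbf z_n$ by $\mathbf e_n$ cannot lower the criterion. By (16) and (17),
$$I_n\le Kd_n\varepsilon_n+K\varepsilon_n^2 .$$
Both terms on the right are $o(I_n)$ by Lemma 3, which is impossible. So the rows of $\mathbf W$ with $J_n=\infty$ vanish.

Now replace all rows with $J_n<\infty$ by the corresponding $\mathbf e_n$. The new matrix is $\mathbf I+o(\varepsilon)$. For the replaced rows, $d_n=O(\sigma^2)=o(\varepsilon)$. Optimality, (16), (17) and Lemma 3(i) give, after division by $\varepsilon^2$,
$$\sum_{n:\,J_n<\infty}J_n\sum_{k\ne n}|W_{nk}|^2+2\operatorname{Re}\sum_{n<k}W_{nk}W_{kn}\le0 .$$
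The left side is positive because $J_nJ_k>1$ and $\mathbf W\ne0$. This contradiction proves the claim.

*Step 2: the limit.* Pass to a subsequence on which $(\mathbf Z-\mathbf I)/\sigma^2$ converges, and now call its limit $\mathbf W$. Consider rows $\mathbf z=\mathbf e_n+\sigma^2\mathbf w$, with $w_n=0$ and $\mathbf w$ in a bounded set large enough to include the actual row. Choose $\tau^2=\sigma^2Q_{nn}-K\sigma^4$ with $K$ so large that $\tau\le\sigma\|\mathbf z\|_Q$ for all of them. The output of $\mathbf z$ is distributed as $X+u$, where
$$X=s_n+\tau\xi,\qquad u=\sum_{k\ne n}z_ks_k+\big(\sigma^2\|\mathbf z\|_Q^2-\tau^2\big)^{1/2}\xi' ,$$
and $\xi'$ is an independent copy of $\xi$. Here $E|u|^2=1/\rho_n(\mathbf z)-\tau^2$.

In (8) we have $d\ge c\sigma^2$ and $b\le K\sigma(\|\mathbf s\|+|\xi'|)$. Finite fourth moments and dominated convergence give $E\min(b^2,b^6)=o(\sigma^4)$. The right side of (8) is therefore
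$$O(d^{3/4}\sigma^3+d^{1/2}\sigma^4)+o(\sigma^4)=o(\sigma^2d)=o\big(\sigma^4J(X)\big).$$
Consequently,
$$h(X+u)=h(X)+J(X)\big[1/\rho_n(\mathbf z)-\tau^2+o(\sigma^4)\big],\qquad J(X)\to J_n .\tag{18}$$

Compare the actual row with $\mathbf e_n+\sigma^2\mathbf w$ for fixed $\mathbf w$, keeping the other rows unchanged. Insert (2), (16) and (18) in (3), and divide the difference by $\sigma^4J(X)$. In the limit, row $n$ of $\mathbf W$ minimizes
$$\sum_{k\ne n}\big(|w_k+Q_{nk}|^2+2\alpha_n\operatorname{Re}\,w_kW_{kn}\big).$$
Thus $W_{nk}+\alpha_n\overline{W_{kn}}=-Q_{nk}$. Exchanging $n$ and $k$ and conjugating gives $\overline{W_{kn}}+\alpha_kW_{nk}=-Q_{nk}$. The unique solution has $W_{nk}=-(1-\beta_{nk})Q_{nk}$. This proves (14), and Lemma 1 gives (15). ∎

Equation (18) explains why ICA responds to the SINR. Near separation, the criterion is a sum of inverse SINRs weighted by Fisher informations, plus a determinant term. An infinite weight makes the determinant irrelevant.

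### 4.2. Blind SINR Maximization Under Cramér's Condition

**Theorem 1** *Assume the model of Section 2, and let all sources satisfy Cramér's condition. For every channel and every choice of ICA solutions, the rows can be ordered and scaled so that $Z_{nn}=1$ and (14) and (15) hold as $\sigma\to0$.*

*Proof.* Order the rows so that the diagonal gives the term of largest modulus in the expansion of the determinant. Scale them to unit diagonal. Then $|\det\mathbf Z|\le N!$. By Proposition 1, it suffices to prove $\mathbf Z\to\mathbf I$.

Since $\|\mathbf z_n\|\ge1$, we have $\tau_n\ge c\sigma$. By (5) and $J(s_n+\sqrt t\,\xi)\le1/t$, it follows that $\Delta_n\ge I_n-K$. Comparison with $\mathbf I$ gives $\sum_n\Delta_n\le\log|\det\mathbf Z|^2$. Hence
$$\sum_nI_n\le K,\qquad|\det\mathbf Z|\ge c.\tag{19}$$

The rows are bounded. Indeed, if $\varepsilon_n\to\infty$, then along a subsequence $(u_n,y_n)/\varepsilon_n$ converges in law to $(u,u)$. Here $u$ is a nonzero combination of sources, so it satisfies Cramér's condition. Lower semicontinuity gives $I(u;u)\le K$. This contradicts Lemma 4 with $s=0$, because $\tau^2J(\tau\xi)=1$.

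Let $\mathbf Z\to\mathbf Z^0$ along a subsequence. For each $n$, one of two cases occurs.

* Row $n$ of $\mathbf Z^0$ is $\mathbf e_n$.
* The variable $u_n$ tends to a nonzero combination $u$. Then $I(u;s_n+u)\le K$ by (19), and Lemma 4 gives $tJ(s_n+\sqrt t\,\xi)\to0$ as $t\to0$.

Let $\tilde{\mathbf s}$ have *independent* components distributed as $s_k+\sigma\sqrt{Q_{kk}}\,\xi$. Then $\mathbf z_n\tilde{\mathbf s}$ is distributed as $\mathbf z_n\mathbf s+\tilde\tau_n\xi$, with $\tilde\tau_n^2=\sigma^2\sum_k|Z_{nk}|^2Q_{kk}$. By (5) and monotonicity of $J$,
$$|h(\mathbf z_n\tilde{\mathbf s})-h(y_n)|\le\Big|\int_{\tau_n^2}^{\tilde\tau_n^2}J(s_n+\sqrt t\,\xi)\,dt\Big| .$$
In the first case, $\tilde\tau_n/\tau_n\to1$ and the integrand is at most $1/t$. In the second, the ratio stays between positive constants and the integrand is $o(1/t)$. So the difference tends to zero for every $n$.

The mutual information among the components of $\mathbf Z\tilde{\mathbf s}$ is therefore
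$$\sum_nh(\mathbf z_n\tilde{\mathbf s})-\log|\det\mathbf Z|^2-\sum_kh(\tilde s_k)=\mathcal I_\sigma(\mathbf Z)-\mathcal I_\sigma(\mathbf I)+o(1)\le o(1).$$
By lower semicontinuity, $\mathbf Z^0\mathbf s$ has independent components.

The complex Darmois–Skitovich theorem [18] states that a source with nonzero coefficients in two independent linear forms of independent sources is Gaussian. So only the Gaussian source, if there is one, could enter two components. As their only common source, it would make them correlated. Thus each column of $\mathbf Z^0$ has a single nonzero entry, and $\mathbf Z^0=\mathbf I$. ∎

**Remark 2** (i) Since $\beta_{nk}\le\alpha_n$, the limiting deficit is at most $\Gamma_n/J_n^2$. In this limit, ICA is never worse than channel inversion.

(ii) Suppose some source other than $s_n$ is non-Gaussian. Then the limiting deficit of $s_n$ vanishes on every channel *if and only if* $J_n=\infty$. Examples are sources uniform on a disc or a square, constant modulus sources with uniform phase, and Bernoulli–Gaussian sources.

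(iii) If all $J_n$ are finite, all limiting deficits vanish if and only if $\mathbf A$ has orthogonal columns. This is the condition found for EASI in [2].

Any sources can be brought under Theorem 1 by a blind operation. It is the population analogue of kernel smoothing of the outputs.

**Corollary 1** *Assume only the model of Section 2, and fix $\gamma>0$. Compute ICA filters from $\mathbf x+\gamma\mathbf C_x^{1/2}\boldsymbol\eta'$, where $\boldsymbol\eta'$ is an independent copy of $\boldsymbol\eta$, and apply them to $\mathbf x$. Then the conclusion of Theorem 1 holds on every channel, with $\alpha_n=1/[(1+\gamma^2)J(s_n+\gamma\xi)]$. If $s_n$ has a finite alphabet, its limiting deficit is at most $(1+o(1))\gamma^4\Gamma_n$ as $\gamma\to0$.*

*Proof.* After division by $\sqrt{1+\gamma^2}$, the new data have the law (1) with the same $\mathbf A$ and $\sigma$. The new sources are distributed as $(s_n+\gamma\xi)/\sqrt{1+\gamma^2}$. They meet the assumptions of Theorem 1, and the function $\rho_n$ is unchanged. The last claim follows from (12) and Remark 2(i). ∎

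### 4.3. Finite Alphabets

For finite alphabets, the entropy terms in (4) stay bounded, so $\delta$ competes with them at every noise level. Define
$$\Psi(\mathbf Z)=\sum_nH(\mathbf z_n\mathbf s)-H(\mathbf s)+\delta(\mathbf Z).\tag{20}$$
The first two terms are the noise-free criterion.

**Theorem 2** *Assume the model of Section 2, and let all sources have finite alphabets.*

*(i) As $\sigma\to0$, every limit point of ICA solutions with unit-norm rows is invertible and minimizes $\Psi$.*

*(ii) If only separating matrices minimize $\Psi$, then, with the rows suitably ordered, $\lambda_n-\rho_n(\mathbf z_n)\to0$ for every $n$.*

*(iii) Let $P$ be the largest number of pure rows in a minimizer of $\Psi$. There is a finite $\rho^*$, depending only on $\mathbf A$ and the source laws, with the following property. For every $\sigma>0$ and every ICA solution, at most $P$ sources have an output at which their SINR exceeds $\rho^*$.*

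*(iv) No minimizer of $\Psi$ has pure rows for both $s_n$ and $s_k$, $n\ne k$, if*
$$1-\frac{|Q_{nk}|^2}{Q_{nn}Q_{kk}}<e^{-H(s_k)}.\tag{21}$$
*In particular, $P<N$ on a nonempty open set of channels.*

*Proof.* (i) For fixed $\mathbf Z$, we have $I(\mathbf s;y_n)\le H(\mathbf z_n\mathbf s)$. Lower semicontinuity gives convergence to this bound. Likewise, $I(\mathbf s;\mathbf x)\to H(\mathbf s)$. Thus $\mathcal I_\sigma\to\Psi$ pointwise, and $\limsup\min\mathcal I_\sigma\le\inf\Psi$.

Let ICA solutions with unit-norm rows converge to $\mathbf Z^0$. By (4), $\delta$ is bounded along them, so $\mathbf Z^0$ is invertible. Lower semicontinuity in (4) gives $\Psi(\mathbf Z^0)\le\inf\Psi$.

(ii) By (i), the solutions tend to $\mathbf I$ after ordering and scaling. By (12), all $\alpha_n$ vanish. Apply Proposition 1.

(iii) Otherwise, there are solutions in which $P+1$ sources have SINRs tending to infinity. Since $\lambda_n\le\|\mathbf h_n\|^2/\sigma^2$, this forces $\sigma\to0$. A limit point then has $P+1$ pure rows, contrary to (i).

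(iv) Suppose $\mathbf e_n$ and $\mathbf e_k$ are both rows. Replace $\mathbf e_n$ by $\mathbf e_n-(Q_{nk}/Q_{kk})\mathbf e_k$. The determinant is unchanged, and the entropy of this row grows by at most $H(s_k)$. Its squared $Q$-norm is multiplied by the left side of (21). So $\Psi$ strictly decreases. ∎

**Remark 3** (i) Whitening does not remove the failure. White outputs have $\mathbf Z=\mathbf U(\mathbf I+\sigma^2\mathbf Q)^{-1/2}=\mathbf U+O(\sigma^2)$ with $\mathbf U$ unitary. Conditioning on $(\mathbf U\mathbf s)_n$ gives
$$I(\mathbf s;y_n)\le H((\mathbf U\mathbf s)_n)+\log(1+O(\sigma^2)).$$
The proof of part (i) then shows that limits of constrained minimizers minimize $\Psi$ over unitary matrices. If $\mathbf U$ diagonalizes $\mathbf Q$, then $\Psi(\mathbf U)\le(N-1)H(\mathbf s)$. So separation fails whenever $\delta(\mathbf I)>(N-1)H(\mathbf s)$.

(ii) There is no conflict with the simulations of [2], because EASI with a fixed cubic nonlinearity does not minimize (3).

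## 5. QPSK SOURCES AND RANDOM CHANNELS

We first evaluate Theorem 2 for two equiprobable QPSK sources. Define the angle $\vartheta\in(0,90^\circ]$ between the columns by $\cos\vartheta=|\mathbf h_1^H\mathbf h_2|/(\|\mathbf h_1\|\|\mathbf h_2\|)$.

**Proposition 2** *Let $N=2$ and let both sources be equiprobable QPSK. If $\vartheta>45^\circ$, both SINR deficits of ICA tend to zero. If $\vartheta<30^\circ$, every ICA solution leaves one source with an SINR at both outputs that is bounded independently of $\sigma$. Neither angle can be improved.*

*Proof.* Two values of $s_1+as_2$, $a\ne0$, coincide only if $a$ is a ratio of symbol differences. Counting coincidences gives
$$H(s_1+as_2)-\log4=\begin{cases}\log2,&a=i^j,\\ \frac32\log2,&a=i^j(1+i)^{\pm1},\\ \log4,&\text{otherwise.}\end{cases}\tag{22}$$
In the first case, each real coordinate has probabilities $\frac14,\frac12,\frac14$. In the second, there are four double points and eight simple ones. Call these twelve values of $a$ *special*.

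We have $\Psi(\mathbf I)=-\log\sin^2\vartheta$, while (22) gives $\Psi\ge\log2$ for every nonseparating matrix. Theorem 2(ii) gives the first claim. The left side of (21) is $\sin^2\vartheta$, so Theorem 2(iii) and (iv) give the second.

For any $\vartheta<45^\circ$, multiply $\mathbf h_2$ by a scalar so that $Q_{12}=Q_{22}$. The rows $(1,-1)$ and $\mathbf e_2$ then give $\Psi=\log2<\Psi(\mathbf I)$, and separation fails.

For any $\vartheta>30^\circ$, we have $\Psi(\mathbf I)<\log4$. By (22), only matrices with one pure row and one special row $(1,a)$ can compete. Let $\|\mathbf h_2\|/\|\mathbf h_1\|\to\infty$, so that $Q_{11}/Q_{22}\to\infty$. Then $\delta(\mathbf Z)-\delta(\mathbf I)$ tends to zero if the pure row is $\mathbf e_2$, and to infinity if it is $\mathbf e_1$. So for a large enough ratio, only separating matrices minimize $\Psi$. ∎

**Remark 4** Let the columns have unit norm and real inner product $r\in(3/4,1)$. For the rows $(1,a)$ and $\mathbf e_2$,
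$$\delta=\log\frac{1+|a|^2-2r\operatorname{Re}a}{1-r^2}.$$
The choice $a=1$ gives $\Psi=\log(4/(1+r))$, which is below both $\log4$ and $\Psi(\mathbf I)$. For the other special values, the numerator exceeds $1/2$, so $\Psi>\Psi(\mathbf I)$. The case of the pure row $\mathbf e_1$ is symmetric.

The limiting ICA outputs are thus one source and the sum $s_1+s_2$. The best SINR of the other source tends to 0 dB, while its M-GEF bound tends to infinity. ICA here selects an integer combination of the symbols, as integer-forcing receivers do by design [19].

We now turn to Rayleigh channels. The noise level varies for each fixed realization, and probabilities refer to the channel.

**Theorem 3** *Let $\mathbf A$ have i.i.d. standard circular Gaussian entries. Let the sources of Section 2 have a common finite-alphabet law of entropy $H_0$, and put $D=M-N+1$. There are constants $c_0,K_0>0$, depending only on this law, such that the following hold.*

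*(i) For all $M\ge N\ge2$, with probability at least $e^{-DH_0}$ we have $P<N$. Thus ICA leaves some source with bounded SINR.*

*(ii) If $N\to\infty$ and $D\le c_0\log N$, then $P\le N^{1-c_0}$ with probability tending to one. Thus ICA leaves all but a vanishing fraction of the sources with bounded SINR.*

*(iii) If $N\to\infty$ and $D\ge K_0\log N$, then, with probability tending to one, all SINR deficits of ICA tend to zero as $\sigma\to0$.*

*Proof.* Let $\mathbf v_n=\mathbf e_n/\sqrt{Q_{nn}}$, regarded as unit vectors for the $Q$-inner product. The number $1/Q_{nn}$ is the squared distance from $\mathbf h_n$ to the span of the other columns. It has the Gamma$(D)$ law.

Fix a set $T$ of $L$ indices, with $n\notin T$. By the Schur complement formula, the squared $Q$-distance from $\mathbf e_n$ to the span of $\{\mathbf e_k:k\in T\}$ is the value of $Q_{nn}$ after the columns in $T$ are deleted. Deleting them adds an independent Gamma$(L)$ variable to $1/Q_{nn}$. Hence
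$$\operatorname{dist}_Q^2\big(\mathbf v_n,\operatorname{span}\{\mathbf v_k:k\in T\}\big)\sim\mathrm{Beta}(D,L).\tag{23}$$

(i) For $L=1$, this distance is the left side of (21). Its distribution function is $t^D$.

(ii) Put $\epsilon=e^{-H_0}/17$, $L=\lfloor\log N/(2\log(9/\epsilon))\rfloor$ and $T=\{1,\dots,L\}$. For small $c_0$ and large $N$, we have $D\le\epsilon L/2$. Call $n\notin T$ *good* if the squared distance in (23) is at most $\epsilon$. The probability that $n$ is not good is
$$\Pr\{\mathrm{Bin}(D+L-1,\epsilon)\le D-1\}\le e^{-\epsilon L/8}$$
by Chernoff's bound. By Markov's inequality, with probability tending to one at most $Ne^{-\epsilon L/16}$ indices outside $T$ are not good.

Cover the unit ball of the span in (23) by at most $(9/\epsilon)^L\le\sqrt N$ balls of radius $\sqrt\epsilon$. If two good vectors project into the same ball, they are within distance $4\sqrt\epsilon$. The left side of (21) is then at most $16\epsilon<e^{-H_0}$, so they cannot both give pure rows of a minimizer. Therefore
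$$P\le L+\sqrt N+Ne^{-\epsilon L/16}\le N^{1-c_0}$$
for small enough $c_0$ and large $N$.

(iii) We first find $c_1>0$ such that every row with $m\ge2$ nonzero entries satisfies
$$e^{H(\mathbf z\mathbf s)-H_0}\ge1+c_1m.\tag{24}$$
The entropy $H(\mathbf z\mathbf s)$ is at least $H(s_1+as_2)$ for some $a\ne0$. The latter takes finitely many values. Each exceeds $H_0$, since $s_1+as_2$ is correlated with $s_2$. This handles bounded $m$.

For large $m$, we use the Fourier method for concentration functions [20]. Let $\varphi$ be the source characteristic function, and let $\mathcal M$ denote the mean over growing discs in $\omega$. By Fourier inversion and Hölder's inequality, each atom of $\mathbf z\mathbf s$ has mass at most
$$\mathcal M\prod_{k:\,z_k\ne0}|\varphi(\bar z_k\omega)|\le\mathcal M|\varphi|^m .$$
By circularity, there are two symbol differences $t_1,t_2$ that are linearly independent over $\mathbb R$. Thus
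$$|\varphi(\omega)|^2\le\exp\{-c(2-\cos\omega\cdot t_1-\cos\omega\cdot t_2)\}.$$
Averaging over a period cell gives $\mathcal M|\varphi|^m\le K/m$. So $H(\mathbf z\mathbf s)\ge\log(m/K)$, which completes the proof of (24).

Next, for $|T|=m$, the matrix $(\mathbf Q_{TT})^{-1}$ is distributed as $\mathbf G^H\mathbf G$, with $\mathbf G$ standard Gaussian of size $(D+m-1)\times m$. For a unit vector $\mathbf v$, Gaussian concentration gives
$$\Pr\{\|\mathbf G\mathbf v\|>\sqrt{D+m}+t\}\le e^{-t^2}.$$
Fix a small $\epsilon>0$ and take $t^2=3m\log N$. Use an $\epsilon$-net of size $(3/\epsilon)^{2m}$ and a union bound over all $m$ and the at most $N^m$ sets $T$. With probability tending to one, every row with $m$ nonzero entries satisfies
$$\|\mathbf z\|^2/\|\mathbf z\|_Q^2\le(1-\epsilon)^{-2}\big(\sqrt{D+m}+\sqrt{3m\log N}\big)^2 .$$
Also $\max_nQ_{nn}\le1/((1-\epsilon)D)$, except with probability at most $Ne^{-\epsilon^2D/2}$. Choose first $\epsilon$ small and then $K_0$ large. With probability tending to one, every unit-norm row with $m\ge2$ then satisfies
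$$\frac{\max_nQ_{nn}}{\|\mathbf z\|_Q^2}\le(1-\epsilon)^{-3}\big(1+3\sqrt{m/K_0}\big)^2<1+c_1m .\tag{25}$$

Finally, let $\mathbf Z$ have unit-norm rows. Then $|\det\mathbf Z|\le1$, and so
$$\Psi(\mathbf Z)-\Psi(\mathbf I)\ge\sum_n\big[H(\mathbf z_n\mathbf s)-H_0+\log\|\mathbf z_n\|_Q^2\big]-\sum_k\log Q_{kk}.$$
A pure row for $s_k$ contributes $\log Q_{kk}$ to the first sum, and different pure rows have different $k$. By (24) and (25), every other row contributes more than $\log\max_kQ_{kk}$. Hence only separating matrices minimize $\Psi$, and Theorem 2(ii) applies. ∎

For QPSK and $M=N$, part (i) gives a failure probability of at least $1/4$. Condition (21) is unchanged by scaling the columns, so this bound also holds for unequal source powers.

## 6. CONCLUSIONS

In this paper, we studied what minimizing mutual information does in weak Gaussian noise. Under Cramér's condition, it always separates, and the Fisher informations of the sources determine its limiting SINR deficit. Infinite Fisher information makes that deficit zero on every channel. For finite alphabets, ICA also tries to make the output noises independent, and this preference survives as the noise vanishes. ICA is then asymptotically optimal on some channels and fails to separate on others. In Rayleigh channels, the change occurs when $M-N$ is of order $\log N$. Adding Gaussian noise with covariance proportional to that of the data removes the failure.

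Three cases are left open: channels at which a separating and a nonseparating matrix tie as minimizers of (20), sources outside the two classes (or mixtures of both) when no noise is added, and the sharp constant in the logarithmic transition.
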